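# Technical Note: Cost Efficiency Improvement in the Warehouse Problem with Random Prices

Claude

*Autonomous unpublished manuscript*

### Abstract

In the deterministic warehouse problem, capacity expansion projects can be scheduled in linear time. So can cost efficiency projects, provided no selling price is below the initial production cost. We ask what happens when the selling prices are independent, finitely supported random variables and the firm sees the current price before it invests. Capacity expansion is unaffected. Cost efficiency improvement, with project costs written in binary, becomes PSPACE-complete, even if the capacity is one unit, all projects save the same amount, and each price is a fair coin toss whose mean is the initial cost. We then show that, with a constant base cost and non-decreasing capacities, one minimum cut gives a fixed project calendar whose expected profit is within $KB$ of the best adaptive policy. Here $K$ is the total unit cost reduction on offer and $B$ is the largest capacity. No smaller multiple of $KB$ is valid for calendars, and it is NP-hard to locate the optimal profit in an interval of length $(1/e-\varepsilon)KB$.

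## 1 Introduction

The warehouse problem of Cahn [3] concerns a firm that produces, stores and sells one product, and whose only physical limit is the size of its warehouse. Bellman [2] showed that such a firm need only decide, in each period,

- (i) whether to sell its whole stock, and
- (ii) whether to fill the warehouse.

Charnes, Drèze and Miller [4] showed that this remains true under random prices. Al-Gwaiz, Chao and Romeijn [1] added investments to the deterministic model. Over $T$ periods, they schedule $N$ capacity expansion projects in time $\mathcal O(NT)$. They also schedule $M$ projects that permanently lower the unit production cost in time $\mathcal O(MT)$, provided that every selling price is at least the initial cost $c_0$.

In this note we ask how hard it is, and how much it is worth, to time these projects in response to prices. A firm can approve a calendar in advance, or it can hold projects in reserve and release them as prices come in. We take prices to be independent, so that today's price says nothing about later ones, and one might expect the two approaches to differ little. For capacity projects the calendar of [1] is indeed optimal. For cost efficiency projects we obtain the following results.

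1. If the price condition of [1] holds with probability one, their rule is still optimal. If it holds only in expectation, the problem is PSPACE-complete, even for fair coin tosses (Theorem 4). Under the same condition in expectation, the problem is polynomially solvable if each period's projects must be chosen before that period's price is seen (Corollary 6).
2. Call *one load* the amount that all projects together would save on a single filling of the warehouse. For any independent prices, a calendar found by one minimum cut is within one load of the adaptive optimum, however long the horizon. This bound is best possible for calendars (Theorem 5).
3. Unless P = NP, no polynomial algorithm locates the optimal profit in an interval of $1/e-\varepsilon$ loads (Theorem 7).

Theorem 4 uses exponentially small differences between project costs. Theorem 7 uses only numbers of polynomial size, but its prices are not identically distributed.

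Other work on the warehouse problem treats rate limits under random prices [15] and fixed costs [17], without cost efficiency projects. Huang and Ahmed [11] bound the value of adaptivity in a different model, capacity planning under random demand. Hardness results for stochastic optimization include those of Papadimitriou [12], Dyer and Stougie [5], and Hanasusanto et al. [10]. In the games against nature of [12], the decision maker chooses between mutually exclusive alternatives. In our coin-toss instances the projects are complements and the firm cannot affect the probabilities, so its only real choice is when to give up. The reduction has to evaluate a quantified formula with that choice alone. We borrow the conflict graph of Feige et al. [7], the closure formulation of Rhys [14] and Picard [13], and the comparison of coverage with opening cost used by Guha and Khuller [9].

Section 2 gives the model and its easy cases. Section 3 studies adaptive policies, Section 4 studies calendars, and Section 5 concludes.

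## 2 Warehouse Planning with Random Prices

The prices $p_1,\dots,p_T\ge0$ are independent. Each has finitely many values, listed with their probabilities. All data are rational and written in binary. The initial stock and the capacities satisfy $0\le I_0\le B_1\le\dots\le B_T$, and we write $B_0=I_0$.

In period $t$ the firm observes $p_t$ and then executes projects. It next sells $y_t\in[0,I_{t-1}]$ and produces $x_t\ge0$ at unit cost $c_t$, subject to $I_t=I_{t-1}-y_t+x_t\le B_t$. Final stock has no value.

Cost efficiency project $m\in\{1,\dots,M\}$ can be executed at most once. Executing it in period $t$, denoted $w_{mt}=1$, costs $q_{mt}\ge0$ and lowers the unit cost by $k_m>0$ from that period on. Thus

$$c_t=c_0-d_t,\qquad d_t=\sum_{m}k_m\sum_{\tau\le t}w_{m\tau},\qquad K=\sum_mk_m<c_0 .$$

The problem is

$$\textbf{WH-CR:}\qquad \mathrm{OPT}=\max\ \mathbb E\sum_{t=1}^T\Big(p_ty_t-c_tx_t-\sum_mq_{mt}w_{mt}\Big),$$

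where the decisions of period $t$ are functions of $p_1,\dots,p_t$. A *calendar* fixes $w$ in advance but lets production and sales respond to prices. One load is $KB_T$. *Operating profit* means profit before project costs.

We use one identity repeatedly. For $0\le I\le B$,

$$\max_{0\le y\le I,\ 0\le x\le B-I+y}\big\{py-cx+\nu(I-y+x)\big\}=I\max\{p,\min\{c,\nu\}\}+B(\nu-c)^+. \tag{1}$$

Indeed, for fixed $y$ it is best to fill the warehouse if $\nu\ge c$ and to produce nothing otherwise. This gives $py+\min\{c,\nu\}(I-y)+B(\nu-c)^+$. It is then best to sell everything if $p>\min\{c,\nu\}$ and nothing otherwise.

Backward induction on (1) gives the following form of the result in [4].

**Lemma 1.** *Let $c_t$ and $B_t$ be given functions of $p_1,\dots,p_t$, with $B_t$ non-decreasing in $t$. Put $\bar v_{T+1}=0$ and*

$$\bar v_t=\mathbb E\big[\max\{p_t,\min\{c_t,\bar v_{t+1}\}\}\,\big|\,p_1,\dots,p_{t-1}\big].$$

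*The optimal expected operating profit is $\bar v_1I_0+\mathbb E\sum_tB_t(\bar v_{t+1}-c_t)^+$. It is attained by applying the maximizer of (1), with $\nu=\bar v_{t+1}$, in each period.*

The capacity expansion problem of [1] has deterministic production costs. Its project $n$ adds $b_n$ units of capacity from the period $t$ of its execution, at cost $g_{nt}$.

**Proposition 2.** *Let the prices be independent.*

*(a) In the capacity expansion problem, the numbers $\bar\mu_t=\sum_{\tau\ge t}(\bar v_{\tau+1}-c_\tau)^+$ are deterministic. It is optimal to execute project $n$ in a period maximizing $b_n\bar\mu_t-g_{nt}$ if this maximum is positive, and never otherwise.*

*(b) In WH-CR, suppose that $\mathbb Ep_t\ge c_0$ for $t\ge2$. For any project policy, the optimal expected operating profit is*

$$\mathbb E\Big[\sum_{t=1}^{T-1}\big(B_{t-1}(p_t-c_t)^+-(B_t-B_{t-1})c_t\big)+B_{T-1}p_T\Big]. \tag{2}$$

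*(c) If $p_t\ge c_0$ with probability one for all $t$, the $\mathcal O(MT)$ project rule of [1, Proposition 3] is optimal for WH-CR.*

*Proof.* In (a), independence makes each $\bar v_t$ a constant. By Lemma 1, project $n$ contributes $\mathbb E[b_n\bar\mu_\tau-g_{n\tau}]$ if it is executed at the random time $\tau$, with a zero contribution on paths where it is not executed. A fixed choice maximizes this.

In (b), we have $\bar v_{t+1}\ge\mathbb Ep_{t+1}\ge c_t$ for $t<T$. So the firm fills the warehouse in each such period, and first sells its stock exactly when $p_t>c_t$. In period $T$ it sells everything. This gives (2).

In (c), the expression inside (2) is affine in $d_t$ with coefficient $B_t$ for $t<T$. Executing project $m$ in period $t$ therefore contributes $k_m\sum_{\tau=t}^{T-1}B_\tau-q_{mt}$, as in [1]. $\square$

## 3 Adaptive Cost Efficiency Improvement Problem

We first express the truth of a quantified formula using only sums and positive parts. We then realize that expression as the value of a warehouse.

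A *layered graph* is a graph whose vertices are partitioned into nonempty cliques $A_1,\dots,A_h$, together with *tolls* $\theta_1,\dots,\theta_h\ge0$. Consider sequences $\sigma=(a_1,\dots,a_i)$ with $a_j\in A_j$. Call $\sigma$ *consistent* if no two of its vertices are adjacent. For $i=h$, let $f(\sigma)$ be 1 if $\sigma$ is consistent and 0 otherwise. For $i<h$, let

$$F(\sigma)=\sum_{a\in A_{i+1}}f(\sigma a),\qquad f(\sigma)=\big(F(\sigma)-\theta_{i+1}\big)^+ .$$

Note that $f(\sigma)=0$ whenever $\sigma$ is inconsistent.

Let $\Phi=Q_1X_1\cdots Q_nX_n\,(C_1\wedge\dots\wedge C_{n'})$ be a quantified Boolean formula with at most three variables per clause. Deciding whether $\Phi$ is true is PSPACE-complete [16].

**Lemma 3.** *From $\Phi$ one can build, in polynomial time, a layered graph with $|A_i|\le16$ for all $i$, $\theta_1=\frac12$ and $\theta_i\in\{0,1\}$ for $i>1$, such that $F(\emptyset)=1$ if $\Phi$ is true and $F(\emptyset)=0$ otherwise.*

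*Proof.* Let $\circ_j$ be $\vee$ if $Q_j=\exists$, and $\wedge$ if $Q_j=\forall$. There are $h=2n+n'$ layers, with disjoint vertex sets labelled as follows.

- $A_{2j-1}$, for $j\le n$, consists of the pairs of bits $(\beta_0,\beta_1)$. These are claimed truth values of the two subformulas with $X_j=0$ and $X_j=1$. In $A_1$ we keep only the pairs with $\beta_0\circ_1\beta_1=1$.
- $A_{2j}$, for $j\le n$, consists of the pairs of bits $(z,\beta)$. These are a value of $X_j$ and a claimed truth value of the resulting subformula.
- $A_{2n+l}$, for $l\le n'$, consists of the pairs $(\alpha,\gamma)$, where $\alpha$ assigns the variables of $C_l$ and $\gamma$ is a bit. For $l=1$ we keep only the pairs with $\gamma=C_1(\alpha)$.

Set $\theta_1=\frac12$, set $\theta_{2j}=1$ for $j\le n$, and let the other tolls be 0. Besides the edges within layers, join

1. $(\beta_0,\beta_1)\in A_{2j-1}$ to $(z,\beta)\in A_{2j}$ if $\beta\ne\beta_z$;
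2. $(z,\beta)\in A_{2j-2}$ to $(\beta_0,\beta_1)\in A_{2j-1}$, for $2\le j\le n$, if $\beta\ne\beta_0\circ_j\beta_1$;
3. $(z,\beta)\in A_{2j}$ to $(\alpha,\gamma)\in A_{2n+l}$ if $X_j$ occurs in $C_l$ and $\alpha(X_j)\ne z$;
4. $(\alpha',\gamma')\in A_{2n+l-1}$ to $(\alpha,\gamma)\in A_{2n+l}$, for $l\ge2$, if $\gamma\ne\gamma'\wedge C_l(\alpha)$;
5. $(z,\beta)\in A_{2n}$ to $(\alpha,\gamma)\in A_h$ if $\gamma\ne\beta$.

Let $\sigma$ be consistent and of length $2j$, where $0\le j\le n$. Let $z_1,\dots,z_j$ be the values it assigns, and let $\beta$ be the claim in its last vertex, with $\beta=1$ if $j=0$. Write $\Phi(z_1,\dots,z_j)$ for the truth value of the remaining subformula. We show by downward induction that

$$F(\sigma)=\mathbf 1_{\{\Phi(z_1,\dots,z_j)=\beta\}}. \tag{3}$$

For $j=n$ all remaining tolls vanish, so $F(\sigma)$ counts the consistent completions of $\sigma$. Rules 3 and 4 leave exactly one candidate, and its last bit $\gamma$ is $\Phi(z_1,\dots,z_n)$. Rule 5 then gives (3).

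Suppose that (3) holds for some $j\ge1$. Since $\theta_{2j+1}=0$, we have $f=F$ on sequences of length $2j$. Let $\sigma$ be consistent and of length $2j-2$, with claim $\beta$. A vertex $a=(\beta_0,\beta_1)$ extends $\sigma$ consistently exactly when $\beta_0\circ_j\beta_1=\beta$. In that case rule 1 leaves the two extensions $(0,\beta_0)$ and $(1,\beta_1)$, so

$$f(\sigma a)=\Big(\mathbf 1_{\{\Phi(z_1,\dots,z_{j-1},0)=\beta_0\}}+\mathbf 1_{\{\Phi(z_1,\dots,z_{j-1},1)=\beta_1\}}-1\Big)^+ .$$

This is 1 for the correct pair of claims and 0 for every other pair. Summing over $a$ gives (3) for $j-1$. The case $j=0$ is the lemma. $\square$

**Theorem 4.** *Deciding whether $\mathrm{OPT}$ exceeds a given rational number is PSPACE-complete. It remains so when*

- *$I_0=B_t=1$ for all $t$, $k_m=1$ for all $m$, and $c_0=M+1$;*
- *each price is $2$ or $2M$ with probability $\frac12$, so that $\mathbb Ep_t=c_0$; and*
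- *each project has the prohibitive cost $T$ in all but at most two periods.*

*For these instances it is also PSPACE-hard to decide whether the projects add any value, and to find an optimal decision for period 1.*

*Proof.* By Lemma 1 we may restrict the firm to the decisions (i) and (ii), so that the stock is always one of $0,B_0,\dots,B_T$. The dynamic program over the period, the stock and the set of executed projects can be evaluated depth first. Its depth is $T$, and its values have a common denominator of polynomial length. Hence the problem is in PSPACE.

For hardness, take the graph of Lemma 3 and put

$$L=5h+2,\qquad\delta=2^{-L},\qquad\eta=\frac{\delta}{1-\delta},\qquad\pi_i=\delta^{|A_i|-1}(1-\delta),$$

$$\kappa_h=\tfrac12,\qquad\kappa_{i-1}=\tfrac12\pi_i\kappa_i .$$

*The instance.* For $i=1,\dots,h$ in turn, create one *toll period*, followed by a block of $L$ periods for each vertex of $A_i$. Append three more periods, numbered $T-2$, $T-1$ and $T$. Each project has one or two *admissible* periods and a surcharge $\chi_m$.

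- The $i$th *toll project* is admissible in the $i$th toll period, with surcharge $\theta_i\pi_i\kappa_i$.
- For each edge $\{a,a'\}$, each period $t$ in the block of $a$, and each period $t'$ in the block of $a'$, there is an *edge project*. It is admissible in $t$ and $t'$, with surcharge 0.
- The *final project* is admissible in period $T-2$, with surcharge 0.

Set $q_{mt}=1+\frac12(T-1-t)+\chi_m$ in admissible periods and $q_{mt}=T$ in all others. The remaining data are as in the statement. The instance has polynomial size.

*An equivalent game.* Call period $t$ *high*, and write $\xi_t=1$, if $p_t=2M$. Otherwise call it *low* and write $\xi_t=0$. By (2), the projects raise the expected operating profit by

$$\mathbb E\sum_{t=1}^{T-1}\Big(\xi_td_t+(1-\xi_t)\mathbf 1_{\{d_t=M\}}\Big). \tag{4}$$

Omitting one project lowers the sum by at most $T-1$, so inadmissible periods are never used.

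If project $m$ is executed at the random time $\tau$, its conditional expected contribution to $\sum_t\xi_td_t$ is $\xi_\tau+\frac12(T-1-\tau)$. After subtracting $q_{m\tau}$, what remains is $-\chi_m-(1-\xi_\tau)$.

The indicator in (4) can be nonzero only in periods $T-2$ and $T-1$. If all other projects have been executed, the final project therefore yields

$$(1-\xi_{T-2})+\tfrac12-(1-\xi_{T-2})=\tfrac12 .$$

Otherwise it yields at most 0.

Let $\mathrm{OPT}_0$ be the optimal profit without projects. We have shown that $\mathrm{OPT}-\mathrm{OPT}_0$ is the value of the following game. The firm wins $\frac12$ if it executes all toll and edge projects. Each of these costs $\chi_m$ in a high period and $\chi_m+1$ in a low one.

Giving up is free, so the firm never executes one of these projects in a low period. It loses nothing by executing each edge project in its first high admissible period. Its only remaining decisions are whether to pay each toll when the toll period is high.

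*The value of the game.* Call a vertex *selected* if its block contains a low period. Vertices are selected independently, each with probability $1-\delta$. All projects of the edge $\{a,a'\}$ are executed unless both $a$ and $a'$ are selected. So the firm wins exactly when it pays every toll and no two selected vertices are adjacent.

Since $A_i$ is a clique, the prize is lost if two of its vertices are selected. A given vertex is the only selected one in $A_i$ with probability $\pi_i$. No vertex of $A_i$ is selected with probability $\eta\pi_i$, and we record that outcome by the symbol $*$.

Let $\sigma$ list the outcomes of the first $i$ layers, each a vertex or $*$. Suppose that the first $i$ tolls have been paid, and write the optimal future payoff as $\kappa_ig(\sigma)$. For $i=h$, the number $g(\sigma)$ indicates whether the vertices in $\sigma$ are pairwise nonadjacent. For $i<h$, put

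$$G(\sigma)=\sum_{a\in A_{i+1}}g(\sigma a)+\eta\,g(\sigma*).$$

The next toll period is high with probability $\frac12$. Paying the toll is then worth $\pi_{i+1}\kappa_{i+1}(G(\sigma)-\theta_{i+1})$, and giving up is worth 0. By the definition of $\kappa_i$,

$$g(\sigma)=\big(G(\sigma)-\theta_{i+1}\big)^+ .$$

Since $|A_i|\le16$ and $\eta\le1$, induction gives $g(\sigma)\le17^{h-i}$ for $\sigma$ of length $i$. We claim that if $\sigma$ contains no $*$, then $0\le g(\sigma)-f(\sigma)\le\eta17^{h-i}$. This holds for $i=h$. If it holds for $i+1$, then

$$0\le G(\sigma)-F(\sigma)\le16\,\eta17^{h-i-1}+\eta17^{h-i-1}=\eta17^{h-i}, \tag{5}$$

and the claim follows for $i$.

Now $\eta17^h\le2^{-5h-1}17^h<\frac12$. By (5) and Lemma 3, $G(\emptyset)\ge1$ if $\Phi$ is true, and $G(\emptyset)<\frac12$ if $\Phi$ is false. Hence

$$\mathrm{OPT}-\mathrm{OPT}_0=\kappa_0\big(G(\emptyset)-\tfrac12\big)^+$$

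is positive exactly when $\Phi$ is true. The number $\mathrm{OPT}_0$ is computed from (2). Finally, if period 1 is high, paying the first toll is strictly better than giving up when $\Phi$ is true, and strictly worse when $\Phi$ is false. $\square$

## 4 Project Calendar Problem

We now allow arbitrary independent prices, with no condition on their means. The firm may then hold stock for a better price, or postpone production until a project has been executed. We approximate the profit by a function in which neither effect links one period to another.

Let $s_t$ be the value of a unit that can be sold once, in period $t$ or later:

$$s_{T+1}=0,\qquad s_t=\mathbb E\max\{p_t,s_{t+1}\}.$$

For $c>0$, put $\nu_{T+1}(c)=0$ and, for $t\le T$,

$$r_t(c)=\min\{c,s_{t+1}\},\qquad\nu_t(c)=\mathbb E\max\{p_t,r_t(c)\},\qquad\varphi_t(c)=B_{t-1}\nu_t(c)-B_tr_t(c).$$

The function $\nu_t$ is non-decreasing and 1-Lipschitz. Moreover,

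$$\min\{c,\nu_{t+1}(c)\}=r_t(c). \tag{6}$$

For $t=T$ both sides are 0. For $t<T$, if $s_{t+2}\le c$ then $\nu_{t+1}(c)=s_{t+1}$. Otherwise both $\nu_{t+1}(c)$ and $s_{t+1}$ are at least $c$.

Our approximate problem charges each period the production cost of the preceding one:

$$\textbf{WH-Cal:}\qquad H^*=\max_{\text{calendars }w}H(w),\qquad H(w)=\sum_{t=1}^T\varphi_t(c_{t-1})-\sum_{m,t}q_{mt}w_{mt}.$$

Checking the cases $c\ge s_{t+1}$ and $c<s_{t+1}$ shows that, up to a term independent of $c$,

$$\varphi_t(c)=B_{t-1}\mathbb E\big(\min\{p_t,s_{t+1}\}-c\big)^++(B_t-B_{t-1})(s_{t+1}-c)^+ . \tag{7}$$

Use the binary variables $u_{mt}=\sum_{\tau\le t}w_{m\tau}$, with $u_{m0}=0$ and constraints $u_{m,t-1}\le u_{mt}$. By (7), $H$ is an affine function of $u$ plus polynomially many terms of the form

$$a\Big(b+\sum_mk_mu_{mt}\Big)^+=\max_{z\in\{0,1\}}\Big(abz+\sum_mak_m\,zu_{mt}\Big),\qquad a\ge0 .$$

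Each product $zu_{mt}$ has a nonnegative coefficient, so it can be replaced by a binary variable that is at most $z$ and at most $u_{mt}$. The objective is now affine, and each constraint says that one binary variable is at most another. This is a maximum weight closure problem, which is solved by one minimum cut [13, 14].

**Algorithm 1** (Project Calendar and Operating Rule).

**Step 1:** Compute $s_T,\dots,s_1$.

**Step 2:** Solve WH-Cal by a minimum cut, and execute the projects on the resulting dates.

**Step 3:** In period $t$, sell the whole stock if $p_t>\min\{c_{t-1},s_{t+1}\}$, and otherwise sell nothing. Fill the warehouse if $s_{t+1}\ge c_{t-1}$, and otherwise produce nothing.

**Theorem 5.** *For every instance of WH-CR, Algorithm 1 runs in polynomial time, and its expected profit $\Pi$ satisfies*

$$H^*\le\Pi\le\mathrm{OPT}\le H^*+KB_T .$$

*For every $\varepsilon>0$, there is an instance with one project and identically distributed prices in which every calendar loses more than $(1-\varepsilon)KB_T$.*

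*Proof.* The numbers $s_t$ have polynomial length, so the running time is polynomial. Fix any policy, and define

$$U_t=(B_t-I_t)\,\nu_{t+1}(c_t),\qquad Z_t=p_ty_t-c_{t-1}x_t-(B_t-I_t)\,\nu_{t+1}(c_{t-1}).$$

Then $U_0=U_T=0$, and

$$p_ty_t-c_tx_t=Z_t+U_t+E_t, \tag{8}$$

where

$$E_t=(c_{t-1}-c_t)x_t+(B_t-I_t)\big(\nu_{t+1}(c_{t-1})-\nu_{t+1}(c_t)\big).$$

Since $y_t\le I_{t-1}$, we have $x_t\le I_t$. As $\nu_{t+1}$ is non-decreasing and 1-Lipschitz,

$$0\le E_t\le(c_{t-1}-c_t)(x_t+B_t-I_t)\le(c_{t-1}-c_t)B_T .$$

Hence $0\le\sum_tE_t\le KB_T$ on every price path.

Apply (1) with $c=c_{t-1}$ and $\nu=\nu_{t+1}(c_{t-1})$. By (6), $(\nu-c)^+=\nu-r_t(c_{t-1})$, so

$$Z_t\le I_{t-1}\max\{p_t,r_t(c_{t-1})\}-B_tr_t(c_{t-1}).$$

Again by (6), the rule in Step 3 is the maximizer in (1), so it gives equality. Both $I_{t-1}$ and $c_{t-1}$ are functions of the earlier prices, and $p_t$ is independent of those prices. Therefore

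$$\mathbb E[Z_t\mid p_1,\dots,p_{t-1}]\le I_{t-1}\nu_t(c_{t-1})-B_tr_t(c_{t-1})=\varphi_t(c_{t-1})-U_{t-1}.$$

Sum (8) over $t$, take expectations and subtract the project costs. The terms $U_t$ cancel, leaving

$$\text{expected profit}\le\mathbb EH(w)+\mathbb E\sum_tE_t,$$

with equality under Step 3. Every realization of $w$ is a calendar, so $\mathrm{OPT}\le H^*+KB_T$. For Algorithm 1 we have equality and $H(w)=H^*$, so $\Pi\ge H^*$.

For the last claim, take $I_0=B_t=1$, $c_0=2$ and one project with $k_1=1$ and $q_{1t}=\rho(T-t)$, where $0<\rho<1$. Let each price be $2/\rho$ with probability $\rho$, and 0 otherwise. By (2), the project earns 1 in each high-price period before $T$, starting from its execution. Every calendar therefore gains exactly 0 from it. Executing it in the first high-price period before $T$ gains $(1-\rho)\big(1-(1-\rho)^{T-1}\big)$ in expectation. This exceeds $1-\varepsilon$ for small $\rho$ and large $T$. $\square$

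The same cut shows that the hardness in Theorem 4 depends on the order of events within a period.

**Corollary 6.** *Suppose that $\mathbb Ep_t\ge c_0$ for $t\ge2$, and that the projects of each period $t$ must be chosen before $p_t$ is seen. Then some calendar is optimal, and one minimum cut finds it.*

*Proof.* Now $c_t$ is independent of $p_t$. By (2), the expected profit of a policy is an average of the expected profits of the calendars that it realizes. By (2) again, the expected profit of a calendar has the same form as $H$, so the closure formulation applies. $\square$

Theorem 5 places $\mathrm{OPT}$ in an interval of one load. To show that this is within a factor $e$ of the best possible, we use the following form of Feige's theorem [6], given by Feige, Lovász and Tetali [8]. For every $\varepsilon'>0$, given subsets $S_1,\dots,S_R$ of an $n$-element set and an integer $\ell$, it is NP-hard to distinguish between these cases:

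- **Yes:** some $\ell$ of the subsets cover all the elements.
- **No:** for every $1\le i\le3\ell$, any $i$ of the subsets cover at most $n\big(1-(1-1/\ell)^i+\varepsilon'\big)$ elements.

**Theorem 7.** *Fix $0<\varepsilon<1/e$. Unless P = NP, no polynomial algorithm always returns an interval of length at most $(1/e-\varepsilon)KB_T$ that contains $\mathrm{OPT}$. This holds even if $B_t=k_m=1$ and each price takes at most two values.*

*Proof.* Fix a positive rational $\varepsilon'\le\varepsilon/6$ and a rational $\lambda\in[1/e,1/e+\varepsilon']$. We may assume that $\ell\ge1+3/\varepsilon'$, since bounded values of $\ell$ are handled by enumeration. Put $\omega=\lambda n/\ell$.

Create one project for each element, with $k_m=1$. Let $T=3R$, $B_t=1$ for $t\ge1$, $I_0=0$ and $c_0=n+1$. One load is then $n$. For $j=1,\dots,R$, let $p_{3j-2}=0$ and $p_{3j}=c_0$. Let $p_{3j-1}$ be $\omega/\rho$ with probability $\rho$, an event we call a *spike*, and 0 otherwise. Set $q_{m,3j-1}=R-j$ for $m\in S_j$, and let all other project costs be $T$.

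Consider the deterministic problem in which no spike occurs, but the firm receives the bonus $\omega\sum_jI_{3j-2}$. Let $V$ be its optimal value. We first compare $V$ with $\mathrm{OPT}$.

The cash flows other than spike revenues total at most $D=2Tc_0+nT$ in absolute value, and a spike occurs with probability at most $R\rho$. The actions of any policy on the path without spikes form a deterministic plan, with stocks $I^\circ_t$. The policy's expected spike revenue in period $3j-1$ is at most

$$\omega\,\mathbb EI_{3j-2}\le\omega(I^\circ_{3j-2}+R\rho).$$

Its other expected cash flows differ from those of the plan by at most $2DR\rho$.

Conversely, the firm can follow a given plan until the first spike, sell its stock, and stop. Its expected spike revenue in period $3j-1$ is then at least $\omega(I^\circ_{3j-2}-R\rho)$, and the same bound holds for the other cash flows. Thus, for a suitable $\rho$ with $1/\rho$ polynomially bounded,

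$$|\mathrm{OPT}-V|\le R\rho\,(2D+\omega R)\le\varepsilon'n .$$

We next compute $V$. A project saves at most $T$, so dates of cost $T$ can be ignored. Selling at price 0 is useless. The stock can be sold in period $3j$ without loss, because it can be replaced at a cost of at most $c_0$. Production in period $3j$ can then be postponed to period $3j+1$, or dropped if $j=R$. So each block of three periods starts and ends empty.

Let $\Delta_j$ be the number of projects executed in period $3j-1$. Block $j$ earns

$$\max\{\omega+d_{3j-2},\,d_{3j-1}\}=\omega+d_{3j-2}+(\Delta_j-\omega)^+ .$$

The sum $\sum_jd_{3j-2}=\sum_j(R-j)\Delta_j$ equals the total project cost. Hence

$$V-R\omega=\max_w\sum_j(\Delta_j-\omega)^+=\max_{J\subseteq\{1,\dots,R\}}\Big(\Big|\bigcup_{j\in J}S_j\Big|-\omega|J|\Big). \tag{9}$$

In the Yes case, (9) is at least $n(1-\lambda)$. So $\mathrm{OPT}-R\omega\ge n(1-1/e-2\varepsilon')$.

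In the No case, write $|J|=\beta\ell$. The expression in (9) is zero if $\beta=0$, and negative if $\beta>3$. For $0<\beta\le3$,

$$(1-1/\ell)^{|J|}\ge e^{-|J|/(\ell-1)}\ge e^{-\beta}-\varepsilon' .$$

The expression is then at most $n(1-e^{-\beta}-\beta/e+2\varepsilon')$. Since $e^{-\beta}+\beta/e\ge2/e$, we obtain $\mathrm{OPT}-R\omega\le n(1-2/e+3\varepsilon')$.

The two cases are separated by at least $n(1/e-5\varepsilon')>n(1/e-\varepsilon)$. An interval of the stated length would distinguish them. $\square$

Lemma 1 evaluates any calendar in polynomial time. So Theorem 7 also shows that, unless P = NP, no polynomial algorithm finds a calendar within $1/e-\varepsilon$ loads of $\mathrm{OPT}$ whenever such a calendar exists.

## 5 Conclusion

Independent random prices separate the two kinds of investment in [1]. Capacity projects can still be scheduled one at a time and in advance. The optimal timing of cost efficiency projects is PSPACE-complete even for coin tosses, yet a calendar computed by a minimum cut loses at most the savings on one warehouse load.

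Three questions remain. The shortest interval that a polynomial algorithm can guarantee lies between $1/e$ and 1 loads, unless P = NP, and we do not know its exact length. We also do not know whether Theorem 4 holds when project costs are written in unary. Finally, Theorem 5 relies on independence. With correlated prices, a firm that waits also learns about later prices, and it would be useful to bound the value of waiting in terms of the strength of the correlation.
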